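# A Tight Conditional Lower Bound for Minimum-Load k-Facility Location on Line Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

In *minimum-load k-facility location* (MLkFL), we open $k$ facilities and assign the clients to them so that the largest total distance from one facility to its clients is as small as possible. Ahmadian et al. [2] gave a $(1+\varepsilon)$-approximation for line metrics that runs in time $n^{O(1/\varepsilon^2)}$. We determine, under a complexity assumption, how far this exponent can be reduced.

Our main result is a lower bound that holds even when every facility may be opened. Time $f(\varepsilon)n^{O(1)}$ is impossible unless the whole W-hierarchy collapses to FPT. Time $f(\varepsilon)n^{o(1/\varepsilon)}$ is impossible unless, for every $\delta>0$, satisfiability of branching programs on $N$ variables can be decided in time $2^{\delta N}$ times a polynomial in their size. We match this exponent with a scheme that runs in time $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}n^{O(1/\varepsilon)}$. We also show that if the numbers of clients and facilities at each location are given in binary, then the problem has no PTAS on the line unless P = NP.

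The lower bound comes from simulating a nondeterministic machine with $\Theta(1/\varepsilon)$ counters by facilities that serve two clients each. The algorithm shows that only $O(1/\varepsilon)$ counters ever need to be stored exactly.

## 1 Introduction

Many location problems ask for a set of service points that is cheap in total. When each service point pays for its own deliveries, it is also natural to ask that none of them pays too much. This is the *minimum-load k-facility location* (MLkFL) problem. The *load* of a facility is the sum of the distances to its clients, and we must serve all clients from $k$ facilities while minimizing the largest load.

The problem is already difficult on the real line. Ahmadian, Behsaz, Friggstad, Jorati, Salavatipour and Swamy [2] proved that this case is strongly NP-hard, and gave a polynomial-time approximation scheme (PTAS) for it. Their dynamic program stores $\Theta(1/\varepsilon^2)$ counters and runs in time $n^{O(1/\varepsilon^2)}$.

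These two results leave a wide range of possible running times. Strong NP-hardness does not exclude an *efficient* PTAS, that is, one with running time $f(\varepsilon)n^{O(1)}$. Indeed, the hard instances of [2] are essentially makespan instances on identical machines, and that problem has an efficient PTAS [3]. We show that the geometry of the line creates a second source of hardness, and we measure its effect on the exponent.

**Our results.** We reduce Chained Multicolored Clique with $q$ colors to approximating MLkFL on the line within a factor $1+\Theta(1/q)$ (Theorem 3.2). The former problem generalizes $q$-Clique and is complete for the parameterized class XNLP, which makes it W[$t$]-hard for every $t$ [7]. The reduction has three consequences for approximation schemes on the line (Theorem 3.1).

- Time $f(\varepsilon)n^{O(1)}$ would imply FPT = W[$t$] for every $t$.
- Time $f(\varepsilon)n^{o(1/\varepsilon)}$ would give an algorithm with exponent $o(q)$ for $q$-Clique. For every $\delta>0$, it would also decide satisfiability of branching programs on $N$ variables, and hence of Boolean formulas, in time $2^{\delta N}$ times a polynomial in their size.
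- Time $2^{\mathrm{poly}(1/\varepsilon)}n^{O((1/\varepsilon)^{1-\delta})}$, for any $\delta>0$, would refute the satisfiability hypothesis of Stearns and Hunt [20]. This hypothesis says that for no $\gamma>0$ can SAT instances of length $L$ be solved in time $2^{O(L^{1-\gamma})}$.

We do not assume the Exponential Time Hypothesis (ETH), since subexponential algorithms for 3-SAT have recently been announced (see [5, Section 3.2]). We know of no way to derive the above algorithm for branching programs from the failure of ETH, because the usual translation to 3-SAT adds a variable for every arc.

The hard instances allow every facility to be opened, so the difficulty lies entirely in assigning the clients. The same bounds hold for min-max star cover, where the facility locations are the client locations (Theorem 4.1). If client and facility multiplicities are both given in binary, then approximation within any factor below $261/260$ is NP-hard on the line (Theorem 4.2).

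On the algorithmic side, we give a PTAS for line metrics with running time $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}n^{O(1/\varepsilon)}$ (Theorem 5.1). So unless both algorithms in the second item exist, the best exponent of $n$ has order $1/\varepsilon$.

**Our techniques.** In the lower bound, groups of facilities alternate along the line with blocks of clients. Each block occupies $\Theta(1/\varepsilon)$ nearby positions, which we call lanes. The spacing forces every facility to take one client from each of two consecutive blocks. Both blocks lie to its right, so the total load does not depend on which clients it takes. We make the average load equal to the target, and then every load must equal the target exactly.

It follows that an ordinary facility takes its two clients from the same lane. The way in which a lane is divided between two groups is therefore passed on from block to block, and each lane behaves as a counter. Slightly displaced facilities change the counters, and the client multiplicities test them.

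The algorithm starts from the uncrossing theorem of [2] for short connections. For long connections we count at two levels of accuracy. In each interval of length about $\varepsilon$ times the optimum, the number of connections offered must equal the number requested. In finer intervals the two numbers need only agree approximately. A flow argument then distributes the mismatches so that each facility receives at most one. Thus a subproblem has only $O(1/\varepsilon)$ exact counters. A recursion of logarithmic depth lets us store the others with very few bits.

**Related work.** Even et al. [12] and Arkin et al. [4] gave bicriteria algorithms for min-max star cover, and Gamlath and Grinberg [13] obtained bicriteria guarantees for arbitrary facility sets. Bandyapadhyay et al. [6] gave approximation algorithms parameterized by $k$.

The earlier lower bounds closest to ours are the strong NP-hardness in [2] and the ETH-based bound of Chen, Jansen and Zhang [11] for identical machines. Both are compatible with an efficient PTAS. Lower bounds on the exponent are known for exact bin packing, where the parameter is the number of bins [15, 9].

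Several of our tools come from earlier work. The use of parameterized hardness against approximation schemes follows Cesati and Trevisan [10] and Marx [17]. Bodlaender et al. [7] use counter machines as intermediate problems for XNLP-hardness, and Abboud et al. [1] base lower bounds on branching programs. A single group of our facilities resembles an instance of Numerical Matching with Target Sums [14]. Approximate counters on a decomposition of logarithmic depth were used by Lampis [16].

## 2 Problem definition

A line instance of MLkFL consists of a set $\mathcal F$ of facilities, a set $\mathcal C$ of clients, and an integer $k$. We call facilities and clients *points*, and put $n=|\mathcal F|+|\mathcal C|$. Point $i$ has a rational location $v_i$, and $d(i,j)=|v_i-v_j|$. Different points may share a location.

A solution opens at most $k$ facilities and assigns every client to an open facility. If $j$ is assigned to $f$, then $(f,j)$ is an *arm* of length $d(f,j)$. The load of $f$ is the total length of its arms, and the cost of the solution is the largest load. We write $L^{opt}$ for the optimal cost.

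We write $[n]=\{1,\dots,n\}$, and $e_t$ denotes a unit vector. All algorithms are deterministic, and the functions $f(\cdot)$ and $g(\cdot)$ in running times are computable. Running times for MLkFL omit a fixed polynomial in the bit length of the locations.

## 3 A lower bound for line metrics

A (nondeterministic) *branching program* is a directed graph with a source and a sink, in which every arc is labeled by a literal or by the constant true. It is satisfiable if some assignment makes all labels on some source–sink path true. Its size is its number of nodes and arcs. A formula over $\wedge,\vee,\neg$ becomes a branching program of linear size by series and parallel composition.

**Theorem 3.1** *Suppose that MLkFL on line metrics with $k=|\mathcal F|$ has a $(1+\varepsilon)$-approximation scheme with running time $\tau(n,\varepsilon)$.*

*(a) If $\tau=f(\varepsilon)n^{O(1)}$, then* XNLP $\subseteq$ FPT*, and so* FPT = W[$t$] *for every $t$.*

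*(b) If $\tau=f(\varepsilon)n^{o(1/\varepsilon)}$, then $q$-Clique on $\nu$ vertices can be solved in time $g(q)\nu^{o(q)}$. Moreover, for every $\delta>0$, satisfiability of branching programs with $N$ variables and size $S$ can be decided in time $2^{\delta N}S^{O_\delta(1)}$.*

*(c) If $\tau=2^{(1/\varepsilon)^{O(1)}}n^{O((1/\varepsilon)^{1-\delta})}$ for some $\delta\in(0,1)$, then there is a $\gamma>0$ such that satisfiability of branching programs with $N$ variables and size $N^{O(1)}$ can be decided in time $2^{O(N^{1-\gamma})}$.*

In *Chained Multicolored Clique*, the vertices of a graph are partitioned into classes $V_{i,j}$, where $i\in[r]$ is the *layer* and $j\in[q]$ is the *color*. We must choose one vertex from each class so that any two chosen vertices in the same layer or in consecutive layers are adjacent. With parameter $q$, this problem is XNLP-complete, and hence W[$t$]-hard for all $t$ [7, Theorem 3.5 and Lemma 2.2]. We may assume that all classes are nonempty. We may also assume $r\ge2$, by appending a layer that imposes no constraint.

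Theorem 3.1 follows from the next reduction.

**Theorem 3.2** *Given an instance of Chained Multicolored Clique with $q$ colors, let $B=160q+520$. In polynomial time we can construct a line instance of MLkFL, with integer locations and $k=|\mathcal F|$, such that $L^{opt}\le B$ if the answer is yes and $L^{opt}\ge B+2$ otherwise.*

**Proof of Theorem 3.1 :** Running the scheme with $\varepsilon=1/B=\Theta(1/q)$ distinguishes the two cases of Theorem 3.2. This proves (a). An instance of $q$-Clique is expressed by one layer whose $q$ classes are copies of the vertex set, with two copies adjacent when the original vertices are. This gives the first part of (b).

Now take a branching program, add a loop labeled true at the sink, and split the variables into $q$ groups of size at most $\lceil N/q\rceil$. We create $S$ layers with $q+1$ colors. In every layer, color $j\le q$ has a vertex for each assignment to group $j$, and color $q+1$ has a vertex for each arc. In the first layer we keep only the arcs that leave the source, and in the last layer only those that enter the sink. Two vertices in the same layer or in consecutive layers are adjacent unless they are

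- different assignments to one group,
- an arc and an assignment that falsifies its label, or
- an arc in some layer and an arc in the next layer that does not start where the first one ends.

A solution is exactly an assignment together with a source–sink walk of $S$ arcs whose labels are true. So one exists if and only if the program is satisfiable. Theorem 3.2 now produces an instance of size $(qS2^{N/q})^{O(1)}$, in time of the same form.

For (b), the total time is $g(q)(qS2^{N/q})^{o(q)}$, and we take $q$ to be a sufficiently large constant. For (c), write the first factor of $\tau$ as $2^{O((1/\varepsilon)^c)}$ with $c\ge1$, and take $q=\lceil N^{1/(2c)}\rceil$. The logarithm of the running time is then $O(\sqrt N+N/q^{\delta})=O(N^{1-\delta/(2c)})$. ■

The rest of this section proves Theorem 3.2. Section 3.1 expresses the clique problem as a program with $O(q)$ counters, and Section 3.2 simplifies the instructions of the program. Section 3.3 turns the program into an assignment problem, which Section 3.4 places on the line.

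### 3.1 Counter Programs

**Definition 3.3** A *program* of dimension $p$ acts on a vector $x\in\mathbb Z^p$, which is initially zero. It is a sequence of instructions of two kinds.

- $\mathrm{add}(u,R)$, where $u\in\mathbb Z^p$ and $R\in\mathbb Z_{\ge0}$, chooses a *multiplier* $\lambda\in\{0,\dots,R\}$ and adds $\lambda u$ to $x$.
- $\mathrm{test}(\cdots)$ requires some specified coordinates of $x$ to equal specified integers.

The last instruction is $\mathrm{test}(x=0)$. A *run* is a choice of multipliers that passes every test.

**Lemma 3.4** *An instance of Chained Multicolored Clique with $q$ colors and $\nu$ vertices can be converted in polynomial time into a program of dimension $2q+3$ that has a run if and only if the answer is yes. All numbers in its instructions have absolute value at most $\nu$.*

**Proof :** Identify the vertices with $[\nu]$. The coordinates are named $z,z',g$, and $y_{b,j}$ for $b\in\{0,1\}$ and $j\in[q]$.

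For two distinct $y$-coordinates $y,y'$ and a set $E\subseteq[\nu]^2$, the routine $\mathrm{check}(y,y',E)$ consists of the following instructions.

1. For each $(a,a')\in E$, $\ \mathrm{add}\big(a(e_z-e_y)+a'(e_{z'}-e_{y'})+e_g,\ 1\big)$.
2. $\mathrm{test}(y=y'=0,\ g=1)$.
3. $\mathrm{add}(e_y-e_z,\nu)$; $\ \mathrm{add}(e_{y'}-e_{z'},\nu)$; $\ \mathrm{add}(-e_g,1)$.
4. $\mathrm{test}(z=z'=g=0)$.

Suppose that the routine starts with $z=z'=g=0$. The first test holds precisely when exactly one addition in step 1 is used and its pair is the initial value of $(y,y')$. The second test then forces step 3 to restore all values. So the routine can be passed if and only if $(y,y')\in E$, and it leaves $x$ unchanged.

The program handles the layers $i=1,\dots,r$ in order, and stores the vertex chosen from $V_{i,j}$ in $y_{i\bmod2,\,j}$. It first executes $\mathrm{add}(e_y,\nu)$ for each of the $q$ coordinates $y$ of layer $i$. If $i\ge2$, it then does two things.

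- For every two classes in layers $i-1$ and $i$, it calls check on their coordinates, with $E$ the set of adjacent pairs between the two classes.
- It clears each coordinate $y$ of layer $i-1$, using $\mathrm{add}(-e_y,\nu)$ and $\mathrm{test}(y=0)$.

At the end it clears layer $r$ and tests $x=0$. Every stored number takes part in a check, so in a run it names a vertex of the correct class. Hence the runs correspond to the solutions. ■

### 3.2 Switch Programs

From now on we call the coordinates *lanes*. Let $U_a=e_{a+1}-e_a$. A program of dimension $m$ is a *switch program* if every added vector has the form $U_a-U_b$ with $3\le a,b\le m-1$, and no test requires a nonzero value in lane 1 or 2.

**Lemma 3.5** *A program of dimension $p$ can be converted into a switch program of dimension $m=2p+7$ so that one has a run if and only if the other does. Each test becomes one test with the same constants. Each $\mathrm{add}(u,R)$ becomes $O(\|u\|_1)$ instructions, which are additions with bound $R$ and tests for zero.*

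**Proof :** We represent $x\in\mathbb Z^p$ by
$$\phi(x)=\sum_{c=1}^p x(c)\,(U_{2c+4}-U_{m-1}).$$
Lanes $1,\dots,5$ of $\phi(x)$ are zero, and lane $2c+5$ equals $x(c)$. So tests translate directly, and the final test becomes the test that all lanes are zero.

Consider $\mathrm{add}(u,R)$, where we may assume $u\ne0$. Write $\phi(u)=\sum_{j=1}^s(U_{a_j}-U_{b_j})$ with $s=\|u\|_1$ and all $a_j,b_j\ge6$. We replace the instruction by the following sequence.

1. $\mathrm{add}(U_{a_1}-U_4,R)$.
2. For $j=2,\dots,s$: $\ \mathrm{add}(U_{a_j}-U_3,R)$; test that lane 4 is zero; $\ \mathrm{add}(U_3-U_{b_j},R)$; test that lane 3 is zero.
3. $\mathrm{add}(U_4-U_{b_1},R)$; test that lane 4 is zero.

Let $\lambda$ be the first multiplier. After step 1, lanes $3,4,5$ hold $(0,\lambda,-\lambda)$. In each iteration of step 2, the tests hold exactly when both multipliers equal $\lambda$. The three lanes then change to $(\lambda,0,-\lambda)$ and back to $(0,\lambda,-\lambda)$. The test in step 3 holds exactly when the last multiplier is $\lambda$, and this returns all three lanes to zero. So the possible net effects are the vectors $\lambda\phi(u)$ with $0\le\lambda\le R$. ■

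### 3.3 Chains

A *chain* with $m$ lanes consists of *blocks* $C_0,\dots,C_h$ of clients and *groups* $F_1,\dots,F_h$ of facilities. We put $F_0=F_{h+1}=\emptyset$. Every client has a lane $t\in[m]$, and every facility has a *shift* $\sigma\in\{0,\dots,m\}$.

A *threading* is an assignment of all clients in which each facility of $F_i$ receives exactly two clients: one from $C_{i-1}$ in some lane $t$, and one from $C_i$ in lane $t+\sigma$, where $\sigma$ is its shift.

We describe a set of clients in a block by the vector that counts them in each lane. For $y\in\mathbb Z^m$, let $\langle y\rangle=\sum_t y(t)$ and $\mu(y)=\sum_t t\,y(t)$. Let $\sigma(F_i)$ be the sum of the shifts in $F_i$. The chain is *balanced* if
$$\langle C_i\rangle=|F_i|+|F_{i+1}|\quad\text{for }0\le i\le h,\tag{1}$$
$$\sum_{i=0}^h(-1)^i\big(\mu(C_i)-\sigma(F_i)\big)=0.\tag{2}$$

**Lemma 3.6** *Consider a switch program of dimension $m$ with $T$ instructions. Let $K$ be an integer that is at least twice the sum of its bounds $R$ and at least the absolute value of every test constant. In time polynomial in $T$, $m$ and $\log K$, we can either conclude that there is no run, or compute the multiplicities of a balanced chain that has a threading if and only if there is a run. The chain has $m$ lanes, $2T$ blocks and $O(TmK)$ points.*

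**Proof :** If instruction $i$ is an addition, write it as $\mathrm{add}(U_{a_i}-U_{b_i},R_i)$. If it is a test, put $R_i=0$ and $a_i=b_i=3$.

Define vectors $\mathrm{lo}_i$ and $\mathrm{hi}_i$ as follows. In lanes 1 and 2 both are zero. In a lane tested by instruction $i$, both equal the required value. In all other lanes they are $-K$ and $K$, respectively. Put $\mathrm{lo}_0=\mathrm{hi}_0=0$, and note that $\mathrm{lo}_T=\mathrm{hi}_T=0$. No lane can ever exceed $K$ in absolute value, so a run is given by integers $\lambda_i$ with
$$x_0=0,\qquad x_i=x_{i-1}+\lambda_i(U_{a_i}-U_{b_i}),\qquad 0\le\lambda_i\le R_i,\qquad \mathrm{lo}_i\le x_i\le\mathrm{hi}_i .$$

*The construction.* Let $w_i=R_i(e_1+e_2)$ and $w'_i=R_i(e_{a_i}+e_{b_i+1})$. For $i\in[T]$, set
$$C_{2i-2}=\mathrm{hi}_{i-1}-\mathrm{lo}_{i-1}+w_i,\qquad C_{2i-1}=\mathrm{hi}_i-\mathrm{lo}_{i-1}+w'_i .$$
Call a facility *plain* if its shift is zero. The groups are as follows.

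- $F_{2i-1}$ has $-\langle\mathrm{lo}_{i-1}\rangle$ plain facilities. It also has two families of $R_i$ *special* facilities each, the first with shift $a_i-1$ and the second with shift $b_i-1$.
- $F_{2i}$ has $\langle\mathrm{hi}_i\rangle$ plain facilities.

Since $F_{2T}$ is empty, we take $h=2T-1$. If any multiplicity is negative, we report that there is no run; this is justified below.

Condition (1) is immediate. The terms of (2) with indices $2i-2$ and $2i-1$ add up to
$$\mu(\mathrm{hi}_{i-1})-\mu(\mathrm{hi}_i)+3R_i-(a_i+b_i+1)R_i+(a_i+b_i-2)R_i=\mu(\mathrm{hi}_{i-1})-\mu(\mathrm{hi}_i).$$
These telescope to zero, so the chain is balanced.

*The special facilities.* Suppose that the special facilities of $F_{2i-1}$ take the clients $w_i$ from $C_{2i-2}$. Let $\lambda$ members of the first family take a client in lane 2; any $\lambda\in\{0,\dots,R_i\}$ is possible. Then exactly $\lambda$ members of the second family take a client in lane 1. The clients that the two families must take from $C_{2i-1}$ are
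$$(R_i-\lambda)e_{a_i}+\lambda e_{a_i+1}+\lambda e_{b_i}+(R_i-\lambda)e_{b_i+1}=w'_i+\lambda(U_{a_i}-U_{b_i}).\tag{3}$$

*From a run to a threading.* Let the plain facilities of $F_{2i-1}$ take $x_{i-1}-\mathrm{lo}_{i-1}$ from each of their two blocks. Let the special ones act as above, with $\lambda=\lambda_i$. Let $F_{2i}$ take $\mathrm{hi}_i-x_i$ from each of its two blocks.

All these vectors are nonnegative. Their sizes match the numbers of facilities, because $\langle x_i\rangle=0$ for all $i$. By (3), the vectors taken from each block add up to that block. So we have a threading. In particular, no multiplicity is negative when a run exists.

*From a threading to a run.* We construct $x_1,\dots,x_T$ inductively, with the invariant that $F_{2i-2}$ takes $\mathrm{hi}_{i-1}-x_{i-1}$ from $C_{2i-2}$. This holds for $i=1$.

The rest of $C_{2i-2}$ is $x_{i-1}-\mathrm{lo}_{i-1}+w_i$, and it goes to $F_{2i-1}$. This vector is nonnegative. Since $w_i$ is supported on lanes 1 and 2, where $x_{i-1}-\mathrm{lo}_{i-1}$ vanishes, we get $x_{i-1}\ge\mathrm{lo}_{i-1}$.

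Block $C_{2i-1}$ has no client in lane 1 or 2. So no plain facility of $F_{2i-1}$ can take a client of $w_i$, and these $2R_i$ clients occupy all the special facilities. By (3), there is a $\lambda_i\in\{0,\dots,R_i\}$ such that $F_{2i-1}$ takes $x_i-\mathrm{lo}_{i-1}+w'_i$ from $C_{2i-1}$, where we define $x_i=x_{i-1}+\lambda_i(U_{a_i}-U_{b_i})$.

The rest of $C_{2i-1}$ is $\mathrm{hi}_i-x_i$, so $x_i\le\mathrm{hi}_i$. These clients go to $F_{2i}$. If $i<T$, this group takes the same vector from $C_{2i}$, which restores the invariant. If $i=T$, the group is empty, and so $x_T=\mathrm{hi}_T=0$. Thus we have a run. ■

### 3.4 Placing a Chain on the Line

Consider a balanced chain with $m\ge2$ lanes, and let $M=10m$ and $B=4M$. We place

- a facility of $F_i$ with shift $\sigma$ at $2iM+(-1)^i\sigma$, and
- a client of $C_i$ in lane $t$ at $(2i+3)M+2(-1)^i\,t$.

We set $k=|\mathcal F|$.

**Lemma 3.7** *If the chain has a threading, then $L^{opt}\le B$. Otherwise $L^{opt}\ge B+2$.*

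**Proof :** Suppose that a facility of $F_i$ with shift $\sigma$ serves just two clients, one of $C_{i-1}$ in lane $t$ and one of $C_i$ in lane $t'$. Both lie to its right, so its load is
$$B+2(-1)^i(t'-t-\sigma).\tag{4}$$
In a threading every load therefore equals $B$.

Costs are integers, so it remains to show that a solution of cost at most $B+1=40m+1$ is a threading. The distance between a facility of $F_j$ and a client of $C_i$ differs from $|2(i-j)+3|M$ by at most $3m$. It is always at least $7m$. It is at least $27m$ if $i=j$, and at least $47m$ if $i>j$. Hence a facility of $F_j$

(i) serves no client of a block $C_i$ with $i>j$;

(ii) serves at most one client of $C_j$;

(iii) serves at most one other client if it serves a client of $C_j$, since $27m+2\cdot7m>40m+1$.

We prove by downward induction on $i=h,\dots,0$ that every facility of $F_i\cup F_{i+1}$ serves exactly one client of $C_i$. Assume this for all larger indices. A facility of $F_j$ with $j\ge i+2$ already serves clients of $C_j$ and $C_{j-1}$, so by (iii) it serves none of $C_i$. Together with (i), this shows that $C_i$ is served by $F_i\cup F_{i+1}$. A facility of $F_i$ serves at most one of these clients, by (ii). So does a facility of $F_{i+1}$, by (iii) and the induction hypothesis. By (1), each of them serves exactly one.

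By (iii) again, every load now has the form (4). Sum the integers $(-1)^i(t'-t-\sigma)$ over all facilities. A client of $C_i$ in lane $t$ contributes $(-1)^it$, whether it is served by $F_i$ or by $F_{i+1}$. So the sum is the left side of (2), which is zero. No term is positive, because no load exceeds $B+1$. Hence every term is zero, and the solution is a threading. ■

**Proof of Theorem 3.2 :** Apply Lemmas 3.4–3.7 in order. We have $m=2(2q+3)+7=4q+13$, so $B=160q+520$. All numbers in the programs are polynomially bounded, so the points can be listed in polynomial time. If Lemma 3.6 reports that there is no run, output one facility and one client at distance $B+2$. ■

## 4 Star cover and binary multiplicities

We first transfer the lower bound to min-max star cover. As in [2, Theorem 6.1], we force the choice of centers by using many colocated clients.

**Theorem 4.1** *Conclusions (a)–(c) of Theorem 3.1 also follow from schemes with the same running times for min-max star cover on the line. The same holds for the variant in which the $k$ centers may be placed anywhere on the line.*

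**Proof :** Take an instance from Theorem 3.2, with facilities $f_0,\dots,f_{k-1}$. Every facility–client distance in it is at least 1. Let $\Lambda=(2B+4)k$. Move each client $j$ to $\Lambda v_j$, and replace $f_i$ by a *heap* of $2k(B+2)\Lambda$ clients at $\Lambda v_{f_i}+i$. The heaps lie at distinct integers.

If the original optimum is at most $B$, open a center at each heap, let it serve that heap, and keep the original assignment. An arm of length $\ell$ now has length at most $\Lambda\ell+k\le(\Lambda+k)\ell$. So the cost is at most $B(\Lambda+k)$.

Conversely, consider a solution of cost less than $(B+2)(\Lambda-k)$. Every heap has a center at distance less than $1/2$, since otherwise the total load would be at least $k(B+2)\Lambda$. These $k$ centers are distinct, so there are no others. The $i$-th one is within distance $k$ of $\Lambda v_{f_i}$. A client whose original distance to $f_i$ was $\ell$ is therefore at distance at least $(\Lambda-k)\ell$ from that center. So the original instance has a solution of cost less than $B+2$.

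Finally, $(B+2)(\Lambda-k)>(B+1)(\Lambda+k)$ by the choice of $\Lambda$. A $(1+1/B)$-approximation thus still distinguishes the two cases, and the proof of Theorem 3.1 applies. ■

Ahmadian et al. remark that their PTAS can handle client multiplicities without expanding them. This cannot be extended to multiplicities on both sides, unless P = NP.

**Theorem 4.2** *Suppose that a line instance is given as a list of locations, with the numbers of clients and facilities at each location written in binary. It is NP-hard to distinguish $L^{opt}\le520$ from $L^{opt}\ge522$, even when $k=|\mathcal F|$.*

**Proof :** We reduce from Subset Sum, with target $Z$ and positive items less than $2^{\beta}$. We use a program with three coordinates $z,z',g$. For each item $a=\sum_{j<\beta}\alpha_j2^j$, where $\alpha_j\in\{0,1\}$, it executes the following instructions.

1. $\mathrm{add}(e_z,1)$.
2. For $j=0,\dots,\beta-1$: $\ \mathrm{add}(2e_{z'}-e_z+\alpha_je_g,\,2^j)$; $\ \mathrm{test}(z=0)$; $\ \mathrm{add}(e_z-e_{z'},\,2^{j+1})$; $\ \mathrm{test}(z'=0)$.
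3. $\mathrm{add}(-e_z,2^\beta)$; $\ \mathrm{test}(z=0)$.

The first multiplier $\lambda\in\{0,1\}$ determines all the others, and iteration $j$ starts with $z=\lambda2^j$. The net effect is to add $\lambda a$ to $g$. The program ends with $\mathrm{test}(g=Z)$, $\mathrm{add}(-e_g,Z)$ and $\mathrm{test}(x=0)$. It has a run exactly when some set of items sums to $Z$.

Every added vector has $\ell_1$-norm at most 4. So Lemmas 3.5–3.7 produce the locations and their multiplicities in polynomial time. Here $m=13$ and $B=520$. ■

## 5 A PTAS with a matching exponent

**Theorem 5.1** *For every $\varepsilon\in(0,1/2]$, MLkFL on line metrics has a $(1+\varepsilon)$-approximation algorithm with running time $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}n^{O(1/\varepsilon)}$.*

Let $\eta$ be the largest power of two that is at most $\varepsilon/8$. Let $B$ be the power of two with $n^2/\eta^2\le B<2n^2/\eta^2$. We assume $n\ge2$.

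**Theorem 5.2** *Suppose that the locations are distinct integers and $L^{opt}\le(1+\eta)B$. Then a solution of cost at most $(1+5\eta)B$ can be found in time $2^{O(\eta^{-1}\log^2(1/\eta))}n^{O(1/\eta)}$.*

**Proof of Theorem 5.1 :** The optimum is zero exactly when the clients occupy at most $k$ locations, each of which holds a facility. Otherwise, let $D$ be the length of the longest arm in an optimal solution, so that $D\le L^{opt}\le nD$. We try all choices of $D$ and all positive multiples $B_0$ of $\eta D$ up to $nD$. One of them satisfies $L^{opt}\le B_0\le(1+\eta)L^{opt}$.

Sort the points, and move the $i$-th one to $\lfloor v_iB/B_0\rfloor+i$. The new locations are distinct integers. Compared with scaling by $B/B_0$, no distance decreases, and each increases by less than $n$. For the correct $B_0$, the new optimum is at most $B+n^2\le(1+\eta)B$. Theorem 5.2 then gives a solution whose original cost is at most $(1+5\eta)B_0\le(1+\varepsilon)L^{opt}$. We return the best solution found. ■

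We now prove Theorem 5.2. Identify the points with $[n]$, in order from left to right.

### 5.1 Plans

An arm is *small* if its length is at most $\eta B$, and *large* otherwise. Two arms *cross* if their endpoints are four distinct points that alternate along the line. The next lemma is due to Ahmadian et al. [2, Theorem 3.7]. We include a short version of their proof.

**Lemma 5.3** *There is a solution of cost at most $(1+3\eta)B$ in which no two small arms cross.*

**Proof :** Take an optimal solution, and fix its open facilities and its arms longer than $2\eta B$. Assign the other clients fractionally to open facilities within distance $2\eta B$, keeping all loads at most $(1+\eta)B$. Choose such an assignment with minimum total load.

Suppose that two small arms $(f,j)$ and $(f',j')$ in its support cross. Their endpoints have locations $p_1<p_2<p_3<p_4$, with $p_4-p_1\le2\eta B$. The identity
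$$(p_3-p_1)(p_4-p_2)=(p_2-p_1)(p_4-p_3)+(p_4-p_1)(p_3-p_2)$$
shows that $d(f,j')d(f',j)<d(f,j)d(f',j')$. For a small $\theta>0$, move an amount $\theta d(f,j')$ of $j$ from $f$ to $f'$, and an amount $\theta d(f,j)$ of $j'$ from $f'$ to $f$. The load of $f$ is unchanged and that of $f'$ decreases, a contradiction.

By the theorem of Shmoys and Tardos [19], a fractional assignment can be rounded within its support so that each load grows by at most the largest distance in that support. Here this distance is at most $2\eta B$. ■

We will specify the client end of a large arm only approximately. A *band* is an interval $[aw,(a+1)w)$, where $a\in\mathbb Z$ and the width $w$ is a power of two with $\eta^2B/2\le w\le\eta B$. A band of width $\eta B$ is a *cell*. Every band is contained in exactly one cell.

The *price* of a band $J$ for a facility $f$ is the larger of the distances from $v_f$ to the two endpoints of $J$. It is an integer. If $J$ has width $w$ and this price lies in $(\eta B,\,5w/\eta]$, then $f$ may hold *slots* for $J$, each at that price.

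**Definition 5.4** A *plan* gives each facility a multiset of slots. It either *attaches* each client to a facility or *places* it in a band that contains its location. We use the following notation.

- $\ell(f)$ is the total price of the slots of $f$ plus the total distance to its attached clients.
- $s(J)$ is the number of slots for $J$, and $c(J)$ is the number of clients placed in $J$.
- The *surplus* of a cell $Q$ is $\sum_{J\subseteq Q}\big(s(J)-c(J)\big)$, where $J$ ranges over bands.

The plan is *feasible* if at most $k$ facilities have $\ell(f)>0$ and

(P1) $\ell(f)\le(1+4\eta)B$ for every facility $f$;

(P2) every cell has surplus zero;

(P3) $c(J)\ge(1-\eta/2)\,s(J)$ for every band $J$.

The slack in (P3) is what allows approximate counting. The next lemma shows that it costs little.

**Lemma 5.5** *A feasible plan can be converted in polynomial time into a solution of cost at most $(1+5\eta)B$.*

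**Proof :** By (P1), each facility holds at most $2/\eta$ slots. Let $r(J)=\max\{0,s(J)-c(J)\}$, and give each slot for $J$ the weight $r(J)/s(J)$. By (P3), this weight is at most $\eta/2$.

View the slots as the edges of a bipartite multigraph between facilities and bands. The weights add up to the integer $r(J)$ at each band $J$, and to at most 1 at each facility. By integrality of flows, we can *mark* exactly $r(J)$ slots for each band $J$ so that no facility has more than one marked slot.

Fill the unmarked slots for $J$ with distinct clients placed in $J$. By (P2), every cell then has as many remaining clients as marked slots, and we match them arbitrarily. Assign each attached client to its facility, and each other client to the holder of its slot. An unmarked slot costs at most its price. A marked slot costs at most its price plus the width $\eta B$ of the cell. So the load of $f$ is at most $\ell(f)+\eta B$, and only facilities with $\ell(f)>0$ are used. ■

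### 5.2 A Shallow Decomposition

In a plan, the *star* of $f$ consists of $f$ and its attached clients. A *piece* is a nonempty subset of $[n]$ that is a union of at most ten intervals of consecutive points. A *hierarchy* is a binary tree of pieces whose root is $[n]$, whose leaves are single points, and in which each internal node is the disjoint union of its two children.

We use the following theorem of Bodlaender and Hagerup [8]: an $n$-vertex graph of treewidth $t$ has a rooted binary tree decomposition of width at most $3t+2$ and depth $O(\log n)$.

**Lemma 5.6** *There are a feasible plan $\pi^*$ and a hierarchy of height at most $H=O(\log n)$ with the following properties. In $\pi^*$, every band has $s(J)=c(J)$. For every piece $X$ of the hierarchy, at most nine stars of $\pi^*$ meet both $X$ and its complement.*

**Proof :** Start from the solution of Lemma 5.3, and attach the clients of small arms to their facilities. Consider a large arm $(f,j)$, whose length $a$ lies in $(\eta B,2B]$. Let $w$ be the power of two with $\eta a/4<w\le\eta a/2$. Then $\eta^2B/2\le w\le\eta B$, so $v_j$ lies in a band $J$ of width $w$. The price of $J$ for $f$ is between $a$ and $a+w$, and
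$$a+w\le\min\{(1+\eta/2)a,\ 5w/\eta\}.$$
Place $j$ in $J$, and give $f$ a slot for $J$. The resulting plan $\pi^*$ has $s(J)=c(J)$ for all $J$. It is feasible, because $(1+\eta/2)(1+3\eta)\le1+4\eta$.

Let $G$ be the graph on $[n]$ whose edges are the small arms and the pairs $\{i,i+1\}$. No two edges cross, so $G$ is outerplanar and has treewidth at most 2. Take a rooted binary tree decomposition of depth $O(\log n)$ whose bags have size at most nine.

For a node $t$, let $X_t$ be the set of points whose highest bag lies in the subtree of $t$. We build $X_t$ by first uniting the sets of the children of $t$, and then adding one at a time the points whose highest bag is at $t$. We ignore empty sets. This gives a binary tree of sets, of height $O(\log n)$, with single points as leaves.

A single point is a piece and meets at most one star. Let $X$ be a set formed at node $t$. A neighbor of $X$ in $G$ appears in a bag in the subtree of $t$. If this neighbor is not in $X$, then its highest bag is not strictly below $t$, so it belongs to the bag of $t$. Thus $X$ has at most nine outside neighbors.

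Every gap between two intervals of $X$ contains an outside neighbor, so $X$ is a piece. Every star that meets both $X$ and its complement also contains an outside neighbor, and the stars are disjoint. So there are at most nine such stars. ■

### 5.3 The Table

The *zone* of a band of width $w$ is the set of points within distance $5w/\eta$ of it. The zone is an interval of $[n]$. It contains every point that can contribute to the counts of the band or, if the band is a cell, to its surplus.

For a piece $X$, a band is *inner* if its zone is contained in $X$, *outer* if its zone is disjoint from $X$, and *exposed* otherwise. We ignore bands whose zones are empty.

The zone of an exposed band contains two consecutive points of which exactly one is in $X$. There are at most 20 such pairs, and a point lies in the zones of $O(1/\eta)$ bands of each width. So a piece has $O(1/\eta)$ exposed cells and $O(\eta^{-1}\log(1/\eta))$ exposed bands.

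A *partial plan* $\pi$ on $X$ makes the choices of Definition 5.4 for the points of $X$ only. Its clients may be attached to facilities outside $X$. It defines $\ell_\pi$, $s_\pi$, $c_\pi$ and surpluses as before. A *record* on $X$ is a pair $(\pi,P)$ such that

- $P$ is a set of at most nine facilities, and $\ell_\pi(f)=0$ for all $f\notin X\cup P$;
- $\pi$ satisfies (P1) for all facilities, (P2) for inner cells, and (P3) for inner bands.

Let $\rho=\eta/(4H)$. The *signature* of a record has two parts.

- The **exact part** consists of $X$, $P$, the values $\ell_\pi(f)$ for $f\in P$, the number $\kappa$ of facilities outside $P$ with $\ell_\pi(f)>0$, and the surplus of every exposed cell.
- The **rounded part** consists of $s_\pi(J)$ and $c_\pi(J)$ for every exposed band $J$, with each nonzero count rounded down to a power of $1+\rho$.

Loads are integers at most $2B$, and counts are at most $2n/\eta$. So the number of signatures is at most
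$$(n/\eta)^{O(1/\eta)}\cdot\big(\eta^{-1}\log n\big)^{O(\eta^{-1}\log(1/\eta))}\ \le\ 2^{O(\eta^{-1}\log^2(1/\eta))}\,n^{O(1/\eta)}.\tag{5}$$
The inequality uses $\log(1/\eta)\log\log n\le\log^2(1/\eta)+(\log\log n)^2$ and $(\log\log n)^2=O(\log n)$.

### 5.4 The Recurrence

We compute tables $A_0,\dots,A_H$ of records, storing each partial plan explicitly.

**Base case.** The table $A_0$ contains all records on single points. A facility holds at most $2/\eta$ slots, chosen among $O(\eta^{-1}\log(1/\eta))$ bands. So these records can be listed within the bound (5).

**Recursive step.** The candidates for $A_h$ are the records of $A_{h-1}$ and all records of the form $(\pi_1\cup\pi_2,P)$. Here $(\pi_1,P_1)$ and $(\pi_2,P_2)$ are records of $A_{h-1}$ on disjoint pieces, and $P\subseteq P_1\cup P_2$. We keep one candidate for each signature.

Fix $\pi^*$ and the hierarchy from Lemma 5.6. For a piece $X$ of the hierarchy, let $\pi^*_X$ be the restriction of $\pi^*$ to $X$. Let $P(X)$ be the set of facilities whose stars meet both $X$ and its complement. Then $(\pi^*_X,P(X))$ is a record.

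We call a record on $X$ *$h$-close* if it has the same exact part as $(\pi^*_X,P(X))$, and each of its counts on exposed bands is within a factor $(1+\rho)^h$ of the corresponding count in $\pi^*_X$.

**Lemma 5.7** *Let $h\le H$. If $X$ has height at most $h$ in the hierarchy, then $A_h$ contains an $h$-close record on $X$.*

**Proof :** We use induction on $h$, and the case $h=0$ is clear. For $h\ge1$ it suffices to find an $(h-1)$-close candidate, since the record kept for its signature is then $h$-close. If $X$ is a leaf, then $A_{h-1}$ contains such a candidate.

Otherwise, let $X_1,X_2$ be the children of $X$. Let $(\pi_1,P_1)$ and $(\pi_2,P_2)$ be $(h-1)$-close records on them in $A_{h-1}$, so that $P_i=P(X_i)$. Put $\pi=\pi_1\cup\pi_2$ and $P=P(X)$. We show that $(\pi,P)$ is an $(h-1)$-close record. The definition of $P(\cdot)$ gives
$$P\subseteq P_1\cup P_2\subseteq X\cup P,\qquad P_1\cap X_2\subseteq P_2,\qquad P_2\cap X_1\subseteq P_1.\tag{6}$$
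In particular, $\ell_\pi$ vanishes outside $X\cup P$.

*Loads.* Let $f\in P_1\cup P_2$ and $i\in\{1,2\}$. If $f\in P_i$, then $\pi_i$ and $\pi^*_{X_i}$ give $f$ the same load. If $f\notin P_i$, then $f\notin X_i$ by (6), and both give it load zero. Hence $\pi$ and $\pi^*_X$ give the same loads on $P_1\cup P_2$. Any other facility receives load from $\pi_i$ only if it lies in $X_i$. This proves (P1). It also shows that
$$\kappa=\kappa_1+\kappa_2+\big|\{f\in(P_1\cup P_2)\setminus P:\ \ell_\pi(f)>0\}\big|,$$
where $\kappa_i$ is the value of $\kappa$ for $(\pi_i,P_i)$. The same formula holds for $\pi^*_X$, so the two values of $\kappa$ agree.

*Counts.* A band that is inner for one child is outer for the other and inner for $X$. Conditions (P2) and (P3) for such a band are inherited from the first child.

Every other band $J$ is exposed or outer for each child, and a child for which it is outer contributes zero. So $s_\pi(J)$ and $c_\pi(J)$ are within a factor $(1+\rho)^{h-1}$ of their values in $\pi^*_X$. If $J$ is a cell, then its surplus is the same in $\pi$ and in $\pi^*_X$. This is what closeness requires when $J$ is exposed for $X$.

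If $J$ is inner for $X$, then its two counts in $\pi^*_X$ are equal, and its surplus (if it is a cell) is zero. So (P2) holds, and
$$c_\pi(J)\ge(1+\rho)^{-2H}s_\pi(J)\ge(1-2H\rho)\,s_\pi(J)=(1-\eta/2)\,s_\pi(J),$$
which is (P3). ■

**Proof of Theorem 5.2 :** By Lemma 5.7, $A_H$ contains a record on $[n]$ with $P=\emptyset$ and $\kappa\le k$. All bands are inner for $[n]$, so any such record is a feasible plan. Lemma 5.5 converts it into a solution of cost at most $(1+5\eta)B$.

Each of the $H$ rounds examines $O(|A_{h-1}|^2)$ candidates and spends time polynomial in $n$ and $1/\eta$ on each. The running time follows from (5). ■

## 6 Conclusion

We showed that MLkFL on line metrics has an approximation scheme with exponent $O(1/\varepsilon)$, and that exponent $o(1/\varepsilon)$ would give subexponential satisfiability algorithms for branching programs. The lower bound carries over to every class of metrics that contains the line, including tree metrics.

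The reduction also bears on memory. A conjecture of Pilipczuk and Wrochna [18] implies that no XNLP-hard problem with parameter $q$ can be solved in time $n^{g(q)}$ and space $g(q)n^{O(1)}$ simultaneously (see [7]). Under this conjecture, Theorem 3.2 shows that no PTAS for the line works in space $f(\varepsilon)n^{O(1)}$.

Two questions remain. The first is whether the factor $2^{O(\varepsilon^{-1}\log^2(1/\varepsilon))}$ in Theorem 5.1 can be removed. The second is the best approximation ratio on the line with binary multiplicities, for which we have not tried to optimize the constant $261/260$.
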